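# A memory threshold for streaming factorial correspondence analysis

Claude

*Autonomous unpublished manuscript*

Two categorical variables, with $p$ modalities each and canonical correlation $\rho$, are observed in a stream of $n$ pairs, $n$ being proportional to $p$. From the whole contingency table, their canonical components can be estimated better than by chance as soon as $n^2\rho^4>p^2$. We show that, for a process which reads the stream once and has room for $w\le n$ observations, this condition becomes $nw\rho^4>p^2$. Above the threshold it is enough to keep a sub-table. Below it every process fails, however it encodes the past and whatever its computing time. The threshold is located up to a factor which is bounded for $w\ge p$ and tends to 1 as $w/p$ grows. In particular, a memory of $O(p)$ words raises the required sample size from $p/\rho^2$ to the order of $p/\rho^4$.

Keywords: correspondence analysis; Kesten–Stigum threshold; memory–sample tradeoff; sparse contingency table; streaming canonical analysis

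## 1. Introduction

Logarithms are natural unless a base is shown. We write $H$ for entropy, $I$ for mutual information, $\mathrm{KL}$ for relative entropy and $x_A$ for the restriction of a vector $x$ to a set $A$. The norm of a matrix is its spectral norm. Limits are taken as $p\to\infty$, and w.h.p. means with probability tending to 1.

A streaming method aims at the result of a batch analysis without keeping the data. Monnez (preprint) constructs almost surely convergent processes of the Oja type for several canonical analyses, including the factorial correspondence analysis (FCA) of two categorical variables. He distinguishes processes that use all past observations (type A) from those that use only the current ones (type B), and reports that the former have generally been faster in experiments. For FCA, a type A process maintains the contingency table. When the table is large and sparse, as with word counts, this amounts to keeping the data. Can the table be replaced by something much smaller without statistical loss? We show that it cannot, and we determine how many additional observations a given saving of memory costs.

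We use the simplest table with one canonical correlation, which is also a bipartite stochastic block model. Without a memory constraint, such models have a sharp threshold, the Kesten–Stigum threshold (Decelle et al. 2011, Massoulié 2014, Mossel, Neeman and Sly 2015, 2018; Florescu and Perkins 2016 for the bipartite case). Guarantees for streaming principal and canonical components in linear memory (Mitliagkas, Caramanis and Jain 2013, Bhatia et al. 2018, Gao et al. 2019) do not reach the regime $n=O(p)$ in which this threshold lies.

For streams of vertices, Yun, Lelarge and Proutière (2014) recover communities from stored blocks of columns and ask for the optimal memory. Wu et al. (2021) prove that local streaming algorithms fail, and leave general memory-bounded algorithms aside. For streams of edges, the closest lower bounds concern the maximum cut. They are of order $\sqrt p$ in random order (Kapralov, Khanna and Sudan 2015), of order $p$ in adversarial order (Kapralov and Krachun 2019), and of order $p\log p$ for producing a nearly optimal cut of a worst-case graph (Liu et al. 2026). Garg et al. (2026) treat the detection of other planted structures.

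Here the memory is a constant fraction of the data, and exceeds the size of the unknown parameter by a factor of order $\log p$. To our knowledge, neither the constant nor the power of $\rho$ in the threshold was known in this regime.

Section 2 states the threshold (Theorems 1, 2 and Corollaries 1, 2). Section 3 defines tree-like states, in which the information held about the canonical components comes from short paths of observations between known modalities. Section 4 states that this property survives the reading of new data (Proposition 1) and any compression (Proposition 2), and bounds the number of paths that a memory can know (Proposition 3). The proofs are in Section 5.

## 2. Memory threshold for streaming FCA

### 2.1 Model and processes

Let $p$ be even and let $V$ be the disjoint union of $p$ row modalities and $p$ column modalities. Fix $\rho\in(0,1)$, $D>0$ and $s>0$. Assume:

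(H1) *The vector $x\in\{-1,1\}^V$ is uniform among those with sum zero on the rows and on the columns. Given $x$, the $n=\lfloor Dp\rfloor$ observations are independent, and each falls in the cell $(a,b)$ with probability $(1+\rho x_ax_b)/p^2$.*

The margins are uniform. The FCA of this law has exactly one nontrivial nonzero canonical correlation, $\rho$, and its canonical components are $x_a$ and $x_b$.

(H2) *The process has a state $M_t$ of at most $sp\log_2p$ bits, which is a function of $M_{t-1}$ and of the observation at time $t$. Its output $f\in\mathbb R^V$ is a function of $M_n$. These functions are arbitrary, and may depend on $t$, on the parameters and on an independent random seed.*

A table containing $w=O(p)$ observations takes $w\log_2p+O(p)$ bits. So (H2) gives room for $w\sim sp$ observations. We say that the process *recovers the axis* if $\liminf E\cos^2(f,x)>0$, with $\cos(0,x)=0$.

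### 2.2 The threshold

**Theorem 1.** *There is a nondecreasing function $c:(0,\infty)\to(0,1]$, with $c(s)\to1$ as $s\to\infty$, such that the following holds. Under H1 and H2, if $\rho^2D<1$ or*
$$\rho^4Ds<c(s),$$
*then $E\cos^2(f,x)\to0$ for every process.*

**Theorem 2.** *Under H1, if $\rho^4D\min(D,s)>1$, a process that satisfies H2 and only maintains a fixed square sub-table recovers the axis.*

Theorem 1 is the main result. Theorem 2 follows from the known method of self-avoiding paths (Massoulié 2014, Hopkins and Steurer 2017), and we include its proof for completeness.

Let $D^*(s,\rho)$ be the infimum of the values of $D$ for which some process recovers the axis. The two corollaries are immediate.

**Corollary 1.** *For all $s$ and $\rho$,*
$$\max\Big(\frac1{\rho^2},\frac{c(s)}{s\rho^4}\Big)\le D^*(s,\rho)\le\max\Big(\frac1{\rho^2},\frac1{s\rho^4}\Big).$$

Thus any process that stores a fixed number of vectors, with $O(\log p)$ bits per coordinate, needs at least a constant times $p/\rho^4$ observations. The batch threshold is $p/\rho^2$.

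**Corollary 2.** *Fix $t>1$ and $\varphi\in(0,1)$. Let $D=t/\rho^2$ and $s=\varphi D$, so that the sample size is $t$ times the batch threshold and the memory is a fraction $\varphi$ of the size of the table. If $\varphi>1/t^2$, the axis can be recovered. If $\varphi<1/t^2$ and $\rho$ is small enough, it cannot.*

For weak correlations, therefore, no summary of the past improves to first order on the threshold obtained by keeping a sub-table. These results concern one pass and fixed $D$. We do not determine the exact value of $D^*$ at finite $s<\rho^{-2}$.

## 3. Tree-like states

### 3.1 Charts

Let $G$ be the bipartite multigraph on $V$ whose edges are the $n$ observations, and $d_G$ its distance. We use the following standard facts about sparse random graphs.

- The size of a ball of fixed radius has bounded moments of every order.
- The empirical law of these balls converges in probability to that of the Poisson$(D)$ Galton–Watson tree.
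- W.h.p. all degrees are at most $\log p$.

The *broadcast law* on a finite tree is the law of signs $\sigma$ proportional to $\prod_{ab}(1+\rho\sigma_a\sigma_b)$, the product being over the edges. Its marginal $\nu_B$ on a set $B$ of vertices depends only on the distances within $B$, since these determine the subtree spanned by $B$. For a metric space $B$ that does not embed in a tree, let $\nu_B$ be uniform. The next lemma is a conditional form of a classical bound (see Evans et al. 2000).

**Lemma 1.** *Under the broadcast law on a tree with distance $d$, $I(\sigma_i;\sigma_j\mid\sigma_A)\le\rho^{2d(i,j)}$ for all $i,j,A$. Hence*
$$0\le H(\sigma_i\mid\sigma_A)-H(\sigma_i\mid\sigma_{A\cup A'})\le\sum_{j\in A'}\rho^{2d(i,j)}.$$

A *chart* for a subgraph $G'$ of $G$ is a random metric $d\ge d_{G'}$ on $V$, with values in $\mathbb N\cup\{\infty\}$, such that for every fixed $r$
$$E\,\#\{(i,j):d_G(i,j)<d(i,j)\le r\}=o(p).\tag{1}$$
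A chart may thus omit short distances, but almost all the short distances that it gives are correct. Put
$$B(i,r)=\{j:d(i,j)\le r\},\qquad N_k=\#\{(i,j):d(i,j)=k\},$$
$$\chi=\sum_{k\ge0}\rho^{2k}\limsup_p\frac{EN_k}p.$$

Call a vertex *regular* if its ball in $G$, of a fixed radius as large as the argument requires, is a tree and contains no pair counted in (1). By the moment bounds, irregular vertices contribute $o(p)$ in expectation to the sums below, and we disregard them.

### 3.2 Entropy of a chart

Let $h_r(i\mid A)$ be the entropy of $\sigma_i$ given $\sigma_{A\cap B(i,r)}$ under $\nu_{B(i,r)}$. For a total order $\prec$ on $V$, put
$$\mathcal H_r(d,\prec)=\sum_ih_r(i\mid\{j:j\prec i\}).$$
Let $\mathcal H_r(d)$ be its expectation for an independent uniform order. Such sums occur in the area theorem of coding theory (Méasson, Montanari and Urbanke 2008) and as percolative entropy (Austin and Podder 2018).

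A quantity $e(p,r)$ is *negligible*, written neg, if $\lim_{r\to\infty}\limsup_p|e(p,r)|/p=0$.

**Lemma 2.** *If $\chi<\infty$, then $E|\mathcal H_r(d,\prec)-\mathcal H_r(d,\prec')|$ is negligible, uniformly over random orders $\prec,\prec'$.*

A *state* is a pair $(W,d)$, where $W$ is a function of the observations read so far, and $d$ is a chart for their graph and a function of $W$. It is *tree-like* if:

(T1) $\chi<\infty$.

(T2) *For every $r$ and independent uniform vertices $i,j$, the expected total variation distance between the law of $(x_{B(i,r)},x_{B(j,r)})$ given $W$ and $\nu_{B(i,r)}\otimes\nu_{B(j,r)}$ tends to $0$.*

(T3) $H(x\mid W)\ge\mathcal H_r(d)-\mathrm{neg}$.

Auxiliary variables independent of $x$ and of the data are called *marks*. All entropies are conditional on the marks.

**Lemma 3.** *Let $(W,d)$ be tree-like. Let disjoint sets $A,U$ and an order on $U$ be determined by $W$ and marks. Then*
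$$H(x_U\mid W,x_A)=E\sum_{j\in U}h_r(j\mid A\cup\{l\in U:l\prec j\})+\mathrm{neg}.$$

### 3.3 Sparse families of balls

Fix $r,b\ge1$ and $\delta>0$. A vertex $i$ is *small* if $|B(i,2r)|\le b$. A vertex belongs to $B(i,r)$ for at most $b$ small vertices $i$, because all of these lie within distance $2r$ of one of them.

Take as marks $J=\lfloor\delta p\rfloor$ independent uniform *centres* $i_1,\dots,i_J$. An index $m$ is *good* if $i_m$ is small and $d(i_m,i_{m'})>4r$ for all $m'\ne m$. The probability that $m$ is not good tends to 0 as $b\to\infty$ and $\delta\to0$, uniformly in $p$. For every $r'$,
$$E\sum_{m\ne m'\ \mathrm{good}}\ \ \sum_{j\in B(i_m,r),\ l\in B(i_{m'},r)}\rho^{2d(j,l)}\mathbf 1_{\{d(j,l)\le r'\}}\le b^2\delta^2\chi p+o(p),\tag{2}$$
since, given $d$, a pair $(j,l)$ is counted on average at most $(Jb/2p)^2$ times.

## 4. Reading, forgetting and capacity

**Proposition 1 (reading).** *Let $(W,d)$ be tree-like, with $N_k\le c_kp$ w.h.p. for every $k$, and put $\chi_*=\sum_kc_k\rho^{2k}$. Let $\mathcal E$ consist of the next $\alpha p+O(1)$ observations, where $2\alpha\rho^2\chi_*<1$. Let $d^+$ be the largest metric such that $d^+\le d$ and $d^+(a,b)\le1$ for every $ab\in\mathcal E$. Then $((W,\mathcal E),d^+)$ is tree-like.*

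**Proposition 2 (forgetting).** *Let $(W,d)$ be tree-like and let $M$ be any function of $W$. Along a subsequence of values of $p$, there exist a function $Z$ of $W$, taking $p^{o(p)}$ values, and a chart $d'$ such that $((M,Z),d')$ is tree-like.*

**Proposition 3 (capacity).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $D\ge1$, and let $d$ be a chart that is a function of the data and takes at most $p^{(s+o(1))p}$ values. Then for every $k$, w.h.p.,*
$$N_k\le7p\lambda^k,\qquad\lambda=(1+\eta)\sqrt{(1+\rho)sD}+C_\eta\sqrt D.$$
*For any $D>0$ and any chart, the same bound holds with $\lambda=D$.*

Reading increases $\chi$. If $\rho^2\lambda<1$, the memory constraint brings it back below a fixed bound after each mini-batch, so Propositions 1 and 2 can be applied alternately until the end of the stream.

## 5. Proofs

We use two published results, and the Donsker–Varadhan inequality
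$$I(X;X'')\ge E\log\Lambda(X,X'')-\log E\Lambda(X',X''),\tag{3}$$
where $\Lambda>0$ and $X'$ is a copy of $X$ independent of $X''$. It also holds for conditional information, with a conditionally independent copy.

**Lemma A** (Marton 1986). *Let $P,Q$ be laws on a product of at most $J$ finite sets, $Q$ being a product law. They have a coupling in which the expected number of differing coordinates is at most $\sqrt{J\,\mathrm{KL}(P\|Q)/2}$.*

**Lemma B** (Friedman, Kahn and Szemerédi 1989; for this form see Cook, Goldstein and Johnson 2018, Section 6). *Let $R$ be a symmetric $(N,N)$ matrix with nonnegative entries and row sums at most $\Delta$, and let $K>1$. For nonempty sets $S,T$, put $R(S,T)=\sum_{S\times T}R_{ab}$, $\mu=\Delta|S||T|/N$ and $m=\max(|S|,|T|)$. Assume that for all $S,T$,*
$$R(S,T)\le K\mu\quad\text{or}\quad R(S,T)\log\frac{R(S,T)}\mu\le Km\log\frac{eN}m.$$
*Then for every unit vector $z$, the sum of $R_{ab}|z_az_b|$ over the pairs with $|z_az_b|>\sqrt\Delta/N$ is at most $C_K\sqrt\Delta$.*

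### Proof of Lemma 1

The first bound is clear if $i=j$ or if $A$ meets the path from $i$ to $j$. Otherwise, given $\sigma_A$, the signs along this path form a Markov chain. Two consecutive signs have a joint law $\pi$ for which $u=\sqrt{\pi_{++}\pi_{--}}$ and $v=\sqrt{\pi_{+-}\pi_{-+}}$ satisfy $u/v=(1+\rho)/(1-\rho)$.

By Cauchy–Schwarz, the product of the two row margins of $\pi$ is at least $(u+v)^2$, and so is that of the column margins. The correlation therefore lies between 0 and $(u^2-v^2)/(u+v)^2=\rho$. Correlations multiply along a binary Markov chain. Mutual information is at most the chi-square divergence from independence, which for two signs is the squared correlation. This proves the first bound, and the chain rule gives the second. ∎

### Proof of Lemma 2

Pass from $\prec$ to $\prec'$ by adjacent transpositions, exchanging each pair at most once. Let $A$ be the set of common predecessors when $i,j$ are exchanged, and let $k=d(i,j)$. The sum is unchanged if $k>r$. Otherwise it changes, up to sign, by
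$$I(\sigma_i;\sigma_j\mid\sigma_{A\cap B(i,r)})-I(\sigma_i;\sigma_j\mid\sigma_{A\cap B(j,r)}).$$
By Lemma 1 this is at most $\rho^{2k}$ in absolute value.

Fix $k_0$. For $k\le k_0$, both conditioning sets lie between $A\cap B(i,r-k_0)$ and $B(i,2r)$. By Lemma 1 again, the change is at most $2t_i$, where $t_i$ is the sum of $\rho^{2d(i,l)}$ over the $l$ with $r-k_0<d(i,l)\le2r$. The expected total change is thus at most
$$\sum_{k_0<k\le r}\rho^{2k}EN_k+E\sum_i|B(i,k_0)|\min(1,2t_i)+o(p).$$
As $\chi<\infty$, $E\sum_it_i$ is negligible, and so is the second term by Cauchy–Schwarz. Let $k_0\to\infty$. ∎

### Proof of Lemma 3

Fix the values of $W$ and of the marks. For any set $A'$, the entropy of $x_j$ given $x_{A'}$ is at most its entropy given $x_{A'\cap B(j,r)}$. By (T2) and continuity of entropy,
$$H(x_j\mid W=w,x_{A'})\le h_r(j\mid A')+e_j(w)\quad\text{for all }A',\qquad E\sum_je_j=o(p).\tag{4}$$
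List first $A$, then $U$, then the other vertices. The chain rule splits $H(x\mid W)$ into three sums. By (4), each is at most the corresponding sum of the $h_r$, plus $o(p)$. By (T3) and Lemma 2, their total is at least the total of the $h_r$, up to a negligible term. All three inequalities are therefore equalities up to negligible terms. ∎

### Proof of Proposition 1

Put $W^+=(W,\mathcal E)$, and let $G'$ be the graph of the earlier observations.

*Step 1: $d^+$ is a chart satisfying (T1).* A shortest route for $d^+$ is a chain $a_0,b_0,a_1,b_1,\dots,a_m,b_m$, where $d(a_l,b_l)=k_l\ge0$ and the $b_{l-1}a_l$ are distinct edges of $\mathcal E$. Its length is $m+\sum k_l$. Near a regular vertex, $k_l=d_G(a_l,b_l)=d_{G'}(a_l,b_l)$, so the geodesic from $a_l$ to $b_l$ lies in $G'$. The chain thus defines a non-backtracking path in a tree, which is a geodesic. This proves (1) for $d^+$.

Given $(W,x)$, the expected number of chains with prescribed $k_0,\dots,k_m$ is at most $(2|\mathcal E|/p^2)^m\prod_lN_{k_l}$. By the moment bounds on balls, the events $N_k>c_kp$ contribute $o(p)$ to its expectation. Hence
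$$\chi(d^+)\le\bar\chi:=\chi_*\sum_{m\ge0}(2\alpha\rho^2\chi_*)^m<\infty.$$
Adding an edge at each end of the chain, the same count gives
$$E\sum_{e\ne e'\in\mathcal E}\rho^{2d^+(e,e')}\mathbf 1_{\{d^+(e,e')\le r\}}\le4\alpha^2\bar\chi p+o(p),\tag{5}$$
where $d^+(e,e')$ is the distance between the nearest ends.

*Step 2: (T3).* Let $\kappa=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)$. Given $x$, an observation has entropy $\log p^2-\kappa$. Therefore $H(x\mid W^+)\ge H(x\mid W)-\kappa|\mathcal E|$, and it suffices to prove
$$\mathcal H_r(d^+)\le\mathcal H_r(d)-\kappa|\mathcal E|+\mathrm{neg}.\tag{6}$$

Colour the edges of $\mathcal E$ independently and uniformly with $q$ colours. Let $d^l$ be generated by $d$ and the first $l$ colours. By Step 1, it is a chart with finite $\chi$. Compare $d^{l-1}$ and $d^l$ in an order that begins with the ends of the edges of colour $l$, edge by edge, repetitions being omitted.

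A later vertex $i$ has the same term for both charts. Indeed, every vertex added to its ball is separated from $i$ by an end of an edge of colour $l$ that already belongs to its ball and precedes it.

For an edge $e$ of colour $l$, let $t_e$ be the sum of the terms of (5) over the other edges $e'$ of colour $l$. Suppose that $e$ meets none of them. Its ends contribute at most $2\log2-\kappa$ for $d^l$. For $d^{l-1}$, neither end is in the ball of the other, so by Lemma 1 they contribute at least $2\log2-4t_e$. The increase is at most $4t_e-\kappa$. This bound also holds if $e$ meets another edge of its colour, since then $t_e\ge1$.

Sum over $e$ and $l$, using Lemma 2 to change orders. By (5), we obtain (6) with an additional term $16\alpha^2\bar\chi p/q$. As $q$ is arbitrary, (6) follows.

*Step 3: the law of one ball.* Call *shape* of a ball its distance matrix, the centre being listed first and the other vertices in random order. We claim, for every $r$:

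(A) *For a uniform vertex $i$, the joint law of the shape of $B^+(i,r)$ and of its signs is within $o(1)$, in total variation, of a law under which the signs have law $\nu$ given the shape.*

By (T2) and Chebyshev's inequality, the proportion of columns whose $d$-ball has shape $\tau$ and signs $\sigma$ is $\pi(\tau)\nu_\tau(\sigma)+o_P(1)$. Here $\pi(\tau)$ is the proportion with shape $\tau$. The same holds for rows.

Given $(W,x)$, explore $B^+(i,r)$ from $B(i,r)$. At each vertex $a$ reached, reveal the unexplored edges $ab$ of $\mathcal E$, and attach at $b$ its $d$-ball of the remaining radius. Up to $o(1)$ in total variation, the numbers of these edges are independent Poisson$(\alpha)$ variables, whatever the signs. Their other ends are independent, with probabilities $(1+\rho x_ax_b)/p$.

An attached ball thus has shape $\tau$ with asymptotic probability $\pi(\tau)$. Given its shape, its signs have law $(1+\rho x_a\sigma_b)\nu_\tau(\sigma)$, which is the broadcast law continued across $ab$. By Step 1, w.h.p. the balls are glued as in a tree. This proves (A).

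*Step 4: (T2).* Apply Section 3.3 to $d^+$, and let $U$ be the union of the good balls $B_m=B^+(i_m,r)$. List $U$ first, ball by ball, and then the other vertices in random order.

For $j\notin U$, bound the conditional entropy of $x_j$ by the expectation of $-\log\nu(x_j\mid x_{A'})$, where $A'$ is the set of its predecessors in $B^+(j,r')$. This loss is $O(|B^+(j,r')|)$, hence uniformly integrable. The set $A'$ and the event $j\notin U$ depend only on the shape of $B^+(j,r'+5r)$ and on the marks in it. By (A), the losses can be replaced by $h_{r'}(j\mid A')$ with total error $o(p)$.

Subtract this bound from (T3), apply Lemma 2, then Lemma 1 and (2), and let $r'\to\infty$. We get
$$H(x_U\mid W^+)\ge E\sum_{m\ \mathrm{good}}H(\nu_{B_m})-b^2\delta^2\bar\chi p-o(p).$$
By (A), the sum on the right equals $-E\sum_{m\ \mathrm{good}}\log\nu_{B_m}(x_{B_m})+o(p)$. So the expected relative entropy of the law of $x_U$ given $W^+$, with respect to $\bigotimes\nu_{B_m}$, is at most $b^2\delta^2\bar\chi p+o(p)$.

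Relative entropy with respect to a product is superadditive. Group the indices into $\lfloor J/2\rfloor$ pairs. By symmetry, the expected relative entropy for the pair $(B_1,B_2)$, on the event that both are good, is at most $2b^2\delta\bar\chi+o(1)$. Apply Pinsker's inequality, and let $\delta\to0$ and then $b\to\infty$. ∎

### Proof of Proposition 2

We first add to $M$ all the short distances that can be described with $o(p\log p)$ bits. We then show that the other short distances leave no information about $x$.

*Step 1: construction of $Z$ and $d'$.* A *record of size $\gamma$* is a function $Z$ of $W$ with at most $p^{\gamma p}$ values, together with a rule that obtains from $(M,Z)$ a symmetric set $K$ of pairs and the values of $d$ on $K$. Its weight is
$$p^{-1}E\sum_{(j,l)\in K}\theta^{d(j,l)},\qquad\theta=1/(4D+4).$$
Weights are bounded, since $d\ge d_G$ and $E\#\{(j,l):d_G(j,l)=k\}\le2p(2D)^k$.

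Let $F_p(\gamma)$ be the largest weight at size $\gamma$. Along a subsequence, $F_p(\gamma)$ has a limit $F(\gamma)$ for every rational $\gamma>0$. Choose $\gamma_p\to0$ so slowly that $F_p(\gamma_p)\to F(0+)$. Let $(Z,K)$ be an optimal record of size $\gamma_p$, and put $Y=(M,Z)$.

Let $\tilde K$ be a set of pairs at distance at most $r$, determined by $W$ and marks. Suppose that it can be described, with its distances, by $Y$, the marks and a variable with $p^{\gamma p}$ values. Fixing the marks and joining the two records gives, for rational $\gamma>0$ and uniformly in $\tilde K$,
$$E|\tilde K\setminus K|\le\theta^{-r}\big(F(2\gamma)-F(0+)+o(1)\big)p.\tag{7}$$

Let $d'$ be the shortest-path metric generated by the distances on $K$. Then $d'\ge d$, with equality on $K$. The pairs with $d'\le r$ are determined by $Y$. When there are at most $p\log\log p$ of them, their $d$-distances take $o(p\log p)$ bits. The contrary event contributes $o(p)$ to their expected number. By (7), all but $o(p)$ of these pairs belong to $K$, and so satisfy $d'=d$.

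Hence $d'$ is a chart satisfying (T1). Property (T2) passes from $(W,d)$ to $(Y,d')$ by taking marginals and by convexity of total variation. It remains to prove (T3). We write $B'$ and $h'_r$ for the objects defined by $d'$.

*Step 2: reduction to one vertex.* Fix $r\ge1$ and $\varepsilon\in(0,1)$. Take as marks a uniform vertex $i$ and a set $A$ containing each vertex independently with probability $\varepsilon$. Let $\tau_r$ be the sum of the terms with $k>r$ in $\chi(d)$. We shall prove
$$\liminf_p\big[H(x_i\mid Y,x_A)-Eh'_r(i\mid A)\big]\ge-(1-\varepsilon)\tau_r.\tag{8}$$
Both terms vanish when $i\in A$. Ordering the vertices by independent uniform times shows that $H(x\mid Y)-\mathcal H_r(d')$ is $2p$ times the integral over $\varepsilon$ of this bracket divided by $1-\varepsilon$. The integrand is bounded, so (8) and Fatou's lemma give (T3).

*Step 3: almost independent tuples.* Apply Section 3.3 to $d$. For a small vertex $i$, let $C(i)$ be the tuple formed by $i$ followed by the elements of $A\cap B(i,r)\setminus\{i\}$ in a fixed order. For other vertices let $C(i)$ be empty. Put $C_m=C(i_m)$.

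We add two conditions for $m$ to be good: $i_m\notin A$, and $d'=d$ for all pairs of $B(i_m,r)$ with $d'\le4r$. Let $\beta$ be the upper limit of the probability that $i_m\notin A$ and $m$ is not good. Then $\beta\to0$ as $\delta\to0$ and $b\to\infty$.

On a good tuple, $d'\le2r$ is an equivalence relation. We call its classes *groups*. The group of $i_m$ is $\{i_m\}\cup g_m$, where $g_m=A\cap B'(i_m,r)$. Vertices of different good tuples have $d'>2r$.

Let $U$ be the union of the good tuples, $U_0$ the set of their centres, and $A_0=A\setminus U$. Let $\mu_m$ be the law of $x_{C_m}$ given $(W,x_{A_0})$. Sums over $m$ are over good indices unless stated otherwise.

Apply (4) to each tuple and Lemma 3 to $U$, both at radius $r'$. Compare the results by Lemma 1 and (2), and let $r'\to\infty$. This gives
$$E\sum_mH(\mu_m)-H(x_U\mid W,x_{A_0})\le b^2\delta^2\chi p+o(p).\tag{9}$$

Next put $A_1=A_0\cup\bigcup_mg_m$. The set $(A_1\cup U_0)\setminus\{i_m\}$ meets $B(i_m,r)$ exactly in $g_m$. Subadditivity, followed by Lemmas 3 and 1, gives
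$$E\sum_mH_{\mu_m}(\sigma_{i_m}\mid\sigma_{g_m})\ge H(x_{U_0}\mid W,x_{A_1})\ge J\big[Eh'_r(i\mid A)-(1-\varepsilon)\tau_r-\beta-o(1)\big].\tag{10}$$

Fix $\eta\in(0,1/4)$. Approximate each $\mu_m$, within $\eta$ in total variation, by a law $\tilde\mu_m$ taken from a fixed finite family of strictly positive laws. The left side of (9) is the expected relative entropy of the conditional law of $x_U$ with respect to $\bigotimes\mu_m$. For $\delta$ small enough, Lemma A therefore gives a vector $y\in\{-1,1\}^U$ that has law $\bigotimes\tilde\mu_m$ given $(W,x_{A_0})$, and differs from $x_U$ on at most $2\eta J$ tuples in expectation.

The *type* of a good tuple consists of $\tilde\mu_m$ and of the partition of its positions into groups. Tag each vertex of $U$ with the type of its tuple and its position in it. Let $X_0$ consist of these tags and of $x_{A_0}$; it takes $e^{O(p)}$ values. With the marks, $Y'=(Y,X_0)$ determines $U$, $U_0$, the groups, and the marginal $\tilde\mu_{m,g}$ of each group $g$.

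*Step 4: the groups are almost independent given $Y'$.* We prove that, for $\delta$ small enough,
$$H(y\mid Y')\ge E\sum_m\sum_gH(\tilde\mu_{m,g})-\eta bJ-o(p).\tag{11}$$
The argument uses a number of copies of $y$ proportional to $\log p$, which makes errors of order $p$ irrelevant.

Call a pair of distinct vertices *close* if it lies in $B(i,r)$ for some small $i$. A vertex has at most $b^2$ close partners. Let $\mathcal G_m$ be generated by $Y$, $A$, and the centres and tuples of all indices smaller than $m$. For $\gamma>0$, call a pair *likely* at step $m$ if its probability of being close given $\mathcal G_m$ is at least $p^{-\gamma}$. A vertex has at most $b^2p^\gamma$ likely partners.

The pairs that are both close and likely can be described by giving $C_1,\dots,C_{m-1}$ and then, for each vertex, at most $b^2$ indices in its list of likely partners, with the distances. This takes at most $(b\delta+2b^2\gamma+o(1))p\log_2p$ bits. Now $i_m$ is independent of $(W,\mathcal G_m)$, and a pair lies in at most $b$ tuples $C(i)$. By (7), we can fix $\gamma$ so that, for all small $\delta$, all large $p$ and all $m\le J$,
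$$P(C_m\text{ contains a likely pair outside }K)\le\eta.\tag{12}$$

Given $(W,x_{A_0})$, let $y^1,\dots,y^L$ be independent with law $\bigotimes\tilde\mu_m$. Call a tuple $c=(c_1,\dots,c_k)$ *admissible* at step $m$ if there is a type $\tau$ of length $k$ such that:

- each $c_a$ has the tag $(\tau,a)$;
- two positions in the same group of $\tau$ carry vertices with $d'\le2r$;
- two positions in different groups of $\tau$ never carry a likely pair.

If $c$ is admissible and $\tilde\mu$ is the law in its type, put
$$\Lambda_m(c)=\prod_{\ell=1}^L\frac{\tilde\mu(y^\ell_c)}{\prod_g\tilde\mu_g(y^\ell_{c_g})}.$$
Otherwise put $\Lambda_m(c)=1$. This is a function of $c$, $\mathcal G_m$, $X_0$ and the $y^\ell$. Each factor is at most a constant $\Lambda_0\ge2$ depending only on $b$ and $\eta$. Take $L=\lfloor\gamma\log p/\log\Lambda_0\rfloor$.

If $C_m$ is admissible, its first vertex is a good centre, so $m$ is good. Conversely, a pair taken from different groups is outside $K$, so a good $C_m$ is admissible except on the event in (12). Let $T_m=\sum_gH(\tilde\mu_{m,g})-H(\tilde\mu_m)\in[0,b]$ for good $m$, and $T_m=0$ otherwise. Then
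$$E\log\Lambda_m(C_m)\ge L(ET_m-\eta b).\tag{13}$$

Let $C'$ be a copy of $C_m$ drawn independently given $\mathcal G_m$ and all the centres. If $C'$ is admissible, each of its groups is a group of some good tuple of the same type. If these tuples are distinct, the groups are independent in each $y^\ell$, and $\Lambda_m(C')$ has conditional mean 1. Otherwise $C'$ contains a close pair that is not likely.

For a pair $(j,l)$ that is not likely, averaging over $i_m$ gives
$$P(j,l\in C'\mid W,\mathcal G_m)=\frac1{2p}\sum_iP(j,l\in C(i)\mid\mathcal G_m)\le\frac{b\,p^{-\gamma}}{2p}.$$
There are at most $2pb^2$ close pairs. Hence
$$E\Lambda_m(C')\le1+b^3p^{-\gamma}\Lambda_0^L\le1+b^3.\tag{14}$$

By the chain rule, (3), (13) and (14),
$$I(C_1,\dots,C_J\,;X_0,y^1,\dots,y^L\mid Y)\ge L\Big(E\sum_mT_m-\eta bJ\Big)-O(p).$$
The tuples are functions of $W$ and the marks. So the left side is at most
$$H(X_0)+H(y^1,\dots,y^L\mid Y')-H(y^1,\dots,y^L\mid Y',W)\le O(p)+L\Big(H(y\mid Y')-E\sum_mH(\tilde\mu_m)\Big).$$
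Dividing by $L\to\infty$ proves (11).

*Step 5: conclusion.* Given $Y'$, each group has a known marginal law. By subadditivity, $H(y_{U\setminus U_0}\mid Y')$ is at most the expected sum of the entropies of the groups with the centres removed. Subtracting this from (11),
$$H(y_{U_0}\mid y_{U\setminus U_0},Y')\ge E\sum_mH_{\tilde\mu_m}(\sigma_{i_m}\mid\sigma_{g_m})-\eta bJ-o(p).$$

Replace $y$ by $x_U$ and $\tilde\mu_m$ by $\mu_m$. The two vectors have at most $bJ$ coordinates and differ on at most $2\eta bJ$ of them in expectation. So each side changes by at most $\psi(\eta)J$, where $\psi(\eta)\to0$ as $\eta\to0$ for fixed $b$.

The pair $(x_{U\setminus U_0},Y')$ determines $(x_A,Y)$. The left side is therefore at most $J\,H(x_i\mid Y,x_A)$. Combine this with (10) and divide by $J$. Letting successively $p\to\infty$, $\delta\to0$, $\eta\to0$ and $b\to\infty$ gives (8). ∎

### Proof of Proposition 3

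The graph $G$ has $(2+o_P(1))pD^k$ directed paths of length $k$. With (1), this gives the bound with $\lambda=D$. Now let $D\ge1$ and $k\ge1$. The constants $q,d_0,\zeta,L$ below depend only on $\eta$.

*Step 1: folding.* By (1), it suffices to count the pairs with $d(i,j)=d_G(i,j)=k$. There are $O_P(p)$ of them. Choose a geodesic of $G$ for each. Starting from the vertex set $V$, join each pair by a copy of its geodesic with new interior vertices. The resulting graph has a natural map $\phi$ to $G$.

While two edges with a common end have the same image, merge them and their other ends. This is the folding of Stallings (1983). In the final graph $\Gamma$, the vertices of $V$ remain distinct and the lifts of any edge of $G$ are vertex-disjoint.

Number the edges at each vertex of $G$, call these numbers *ports*, and pull them back to $\Gamma$. The graph $\Gamma$ and its ports can be computed from $d$, the list of the pairs retained, and the sequences of ports along their geodesics. W.h.p. a port takes $O(\log\log p)$ bits. So $\Gamma$ is described by $(s+o_P(1))p\log_2p$ bits.

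*Step 2: the core has a small image.* Fix $q\in(0,1)$ with $(1-q)^{-3}<1+\eta$. Fix $d_0$ so large that a branching process with offspring law Binomial$(d_0,q)$ survives with probability at least $1-q$. Repeatedly delete from $\Gamma$ a vertex of degree at most $d_0$. Call what remains the *core*, and let $F$ be the set of images of its edges. We claim that w.h.p.
$$|F|\le(1+\eta)sp.\tag{15}$$

Let $m\to\infty$ so slowly that all but $o_P(p)$ edges of $G$ have a tree as their $(m+1)$-neighbourhood. Open each edge of $G$, with all its lifts, independently with probability $q$. Call a closed edge *free* if it has a lift whose two ends lie in open clusters of $\Gamma$ with at least $m$ vertices.

Take an edge of $F$ with a tree neighbourhood, and a lift in the core. From each end of the lift, the core contains a $d_0$-ary tree of depth $m$, and these two trees map injectively into $G$. The edge is thus free with probability at least $(1-q)^3$. Hence some choice of open edges gives $n_0\ge(1-q)^3|F|-o_P(p)$ free edges.

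Describe the contingency table as follows.

1. Give $\Gamma$ and the degrees of the rows.
2. For each port of each row, say whether its edge is open, free or neither. Unless it is free, give the column and the port at its other end.
3. For each open cluster with at least $m$ vertices, give one vertex and its image.

Following the ports determines $\phi$ on these clusters, and therefore determines the free edges. The last item takes $O_P(p/m)\log p$ bits. The whole description has $(sp+n-n_0+o_P(p))\log_2p$ bits.

Each table has probability at most $n!(2/p^2)^n\le(2D/p)^n$. So, for any fixed $\xi>0$, w.h.p. the table has no description shorter than $(n-\xi p)\log_2p$ bits. Thus $n_0\le sp+o_P(p)$, which proves (15).

*Step 3: spectral bound.* Put $\omega_a=\max(1,\deg_G(a)/8D)$. Give an edge $ab$ of $G$, and each of its lifts, the weight $1/(\omega_a\omega_b)$. Let $R_G$, $R_F$ and $R_\Gamma$ be the weighted adjacency matrices. Their row sums are at most $8D$.

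Orient each edge outside the core away from its first deleted end. The matrix of these oriented edges has row sums at most $d_0$ and column sums at most $8D$, so its norm is at most $\sqrt{8d_0D}$ (as in Hayes 2006).

For a nonnegative vector $z$ on the core, put $\bar z_a=(\sum_{\phi(w)=a}z_w^2)^{1/2}$, so that $\|\bar z\|=\|z\|$. As the lifts of an edge are disjoint, Cauchy–Schwarz bounds the quadratic form of the core at $z$ by $\bar z^TR_F\bar z$. Hence
$$\|R_\Gamma\|\le\|R_F\|+2\sqrt{8d_0D}.\tag{16}$$

Now $\|R_F\|$ is the supremum of $\sum_{ab\in F}u_av_b/(\omega_a\omega_b)$ over nonnegative unit vectors $u$ on the rows and $v$ on the columns. We split this sum according to whether $u_av_b\le\zeta\sqrt D/p$, where $0<\zeta<\eta$.

By Cauchy–Schwarz, the small products contribute at most $\sqrt{|F|\,\Sigma(u,v)}$, where
$$\Sigma(u,v)=\sum_{ab\in G}\min(u_a^2v_b^2,\ \zeta^2D/p^2).$$
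Round the coordinates of $u$ and $v$ up to multiples of $\zeta/\sqrt p$. This increases $\Sigma$, and produces at most $(9/\zeta)^{2p}$ pairs of vectors of norm at most $1+\zeta$. For each such pair, given $x$, $\Sigma$ is a sum of independent terms with total mean at most $\mu=(1+\rho)(1+\zeta)^4D/p$. Chernoff's bound gives
$$P(\Sigma>(1+\eta)\mu)\le\exp(-\eta^2p/3\zeta^2).$$
For $\zeta$ small enough, w.h.p. $\Sigma\le(1+\eta)\mu$ for all $u,v$.

For the large products, take an integer $L\ge8/\zeta^2$, pad $R_G$ with zeros to order $N=2pL$, and put $\Delta=8DL$. For $S,T\subset V$, $R_G(S,T)$ is at most twice a variable $X$ which, given $x$, is binomial with mean at most $\mu'=4D|S||T|/p=\Delta|S||T|/N$. We have $P(X\ge t)\le(e\mu'/t)^t$, and there are at most $(2ep/m)^{2m}$ pairs with $\max(|S|,|T|)=m$. A union bound shows that the hypothesis of Lemma B holds w.h.p. with an absolute constant $K$. Adding padded indices to $S$ or $T$ preserves it. Applied to $z=(u,v)/\sqrt2$, Lemma B bounds the contribution of the large products by $C_K\sqrt{8DL}$.

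With (15) and (16), w.h.p.
$$\|R_\Gamma\|\le(1+\eta)^3\sqrt{(1+\rho)sD}+C'_\eta\sqrt D.$$

*Step 4: counting.* The walks of length $k$ in $\Gamma$ with both ends in $V$ have total weight at most $2p\|R_\Gamma\|^k$. So at most $2p((1+\eta)\|R_\Gamma\|)^k$ of the chosen geodesics satisfy $\prod_a\omega_a^2\le(1+\eta)^k$, the product being over their vertices.

The others satisfy $\sum_a(\deg_G(a)-8D)_+>4Dk\log(1+\eta)$. In the Galton–Watson limit, the degrees along a path are independent and each is at most $2+\mathrm{Poisson}(D)$. For $D\ge1$ this gives $Ee^{(\deg-8D)_+}\le2$. By Markov's inequality, the number of such paths is at most
$$4p\big(2D(1+\eta)^{-4D}\big)^k+o_P(p).$$
The quantity $2D(1+\eta)^{-4D}$ is bounded in terms of $\eta$ alone. Add the two counts, and replace $\eta$ by $\eta/15$ throughout. ∎

### Proof of Theorem 1

Put
$$c(s)=\sup_{0<\eta<1}\Big[(1+\eta)\sqrt{1+s^{-1/2}}+C_\eta s^{-1/2}\Big]^{-2}.$$
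This function is nondecreasing, takes its values in $(0,1]$ and tends to 1.

If $\rho^2D<1$, take $\lambda=D$. Otherwise $D\ge1$ and $\rho^2\le\rho^4D<1/s$. The assumption $\rho^4Ds<c(s)$ then gives an $\eta$ for which the $\lambda$ of Proposition 3 satisfies $\rho^2\lambda<1$. In both cases put $\chi_*=7/(1-\rho^2\lambda)$. Cut the stream into $T$ mini-batches of size $\alpha p+O(1)$, with $\alpha=D/T$ and $T$ fixed so that $2\alpha\rho^2\chi_*<1$.

By fixing the best seed for each $p$, we may assume that the process is deterministic. Start from any subsequence of values of $p$. We show by induction that, along a further subsequence, there is after each mini-batch a tree-like state $((M,Z),d)$ in which $M$ is the state of the process and $Z$ takes $p^{o(p)}$ values.

Initially, take $M$ and $Z$ constant and $d=\infty$ off the diagonal. Then (T1) and (T2) are clear, and (T3) holds because $H(x)=2p\log2-O(\log p)$.

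Given such a state, Proposition 3 shows that $N_k\le7p\lambda^k$ w.h.p. Proposition 1 therefore applies to the next mini-batch $\mathcal E$. The next state of the process is a function of $(M,Z,\mathcal E)$, so Proposition 2 completes the induction.

At the end of the stream, let $Q=E[xx^T\mid M,Z]$. Property (T2) with $r=0$ gives $E\sum_{i,j}Q_{ij}^2=o(p^2)$. As $f$ is a function of $M$,
$$E\cos^2(f,x)\le\frac{E\|Q\|}{2p}\to0.$$
The initial subsequence was arbitrary, so the whole sequence converges. ∎

### Proof of Theorem 2

Choose $D'<D$ and $\beta\in(0,1]$ such that $\beta^2D'<s$ and $t=\rho^2\beta D'>1$. Fix $m=\lfloor\beta p\rfloor$ rows and $m$ columns. Read a Poisson$(D'p)$ number of observations and count those that fall in this sub-table. There are $(\beta^2D'+o_P(1))p$ of them, so w.h.p. neither the stream nor the memory is exhausted. We may ignore the contrary event.

Given $x$, the counts are independent Poisson variables with means $\mu(1+\rho x_ax_b)$, where $\mu=D'/p$. Let $Y_{ab}$ be the count minus $\mu$. Choose an odd $\ell=O(\log p)$ such that $m(m\mu\rho^2)^{-\ell}\to0$, which is possible since $m\mu\rho^2\to t$. For a row $i$ and a column $j$ of the sub-table, let $P_{ij}$ be the sum of $\prod_{e\in\gamma}Y_e$ over the self-avoiding paths $\gamma$ of length $\ell$ from $i$ to $j$ in the complete bipartite graph of the sub-table. Then
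$$E[x_ix_jP_{ij}]=(1+o(1))\,m^{\ell-1}(\mu\rho)^\ell.$$

Consider two paths with $k$ common edges. Every vertex has even degree in their symmetric difference, so the signs on its edges cancel. The common edges form a forest, and each has conditional second moment $\mu(1+\rho x_ax_b+\mu\rho^2)$. The law of $O(\log p)$ coordinates of $x$ is uniform up to a factor $1+o(1)$. The pair therefore contributes $(1+o(1))(\mu\rho)^{2\ell}(\mu\rho^2)^{-k}$ to $EP_{ij}^2$.

Two different paths meet in an initial segment of $k_1$ edges, a final segment of $k_2$ edges, and $a$ other segments, possibly reduced to a vertex. They have $k+a$ common interior vertices. Given the first path, there are at most $(\ell+1)^3$ ways to choose and place each of the $a$ segments, and at most $m^{\ell-1-k-a}$ ways to complete the second path. Hence
$$\frac{EP_{ij}^2}{(E[x_ix_jP_{ij}])^2}\le(1+o(1))\sum_{k_1,k_2\ge0}(m\mu\rho^2)^{-k_1-k_2}\sum_{a\ge0}\Big(\frac{(\ell+1)^3}m\Big)^a+o(1),$$
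the last term coming from identical paths. The right side tends to $(1-1/t)^{-2}$. By Cauchy–Schwarz,
$$E\big[E(x_ix_j\mid Y)^2\big]\ge(1-1/t)^2-o(1).$$

Draw $x'$ from the law of $x$ given $Y$. Let $f=x'$ on the modalities of the sub-table and $f=0$ elsewhere. Let $S_1$ and $S_2$ be the sums of $x_ax'_a$ over its rows and over its columns. Then
$$E\cos^2(f,x)=\frac{E(S_1+S_2)^2}{4mp}\ge\frac{E[S_1S_2]}{mp}=\frac1{mp}\sum_{i,j}E\big[E(x_ix_j\mid Y)^2\big]\ge\beta(1-1/t)^2-o(1).$$
The process therefore recovers the axis. ∎
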